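# Shared Predictors and the Limits of Equilibrium Analysis: The El Farol Problem with Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper I determine the long-run distribution of attendance in Arthur's deterministic El Farol model for random predictors with long memory. The predictors are drawn once, extrapolate exact short cycles, and otherwise have independent entries with densities bounded above and below. As memory grows, with probability tending to one, every run has approximately the statistics of a single Markov model. For identically distributed entries I characterize exactly when the limiting distribution is that of a Nash or a correlated equilibrium of Zambrano's (2004) prediction game. Nash equilibrium requires that no two agents share a predictor. When each agent in a large population draws a fixed fraction of a large pool of such predictors, the limit is a Bernoulli convolution, which can be supported on a Cantor set. It follows that Zambrano's equilibrium theorems are false as stated.

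## 1. Introduction

In the El Farol problem of Arthur (1994), one hundred agents forecast attendance at a bar, and each goes if her most accurate predictor announces fewer than 60 people. The model is deterministic, yet attendance fluctuates as though it were random. Zambrano (2004) explains this by writing the interaction as a prediction game. His Theorem 2 asserts that the empirical distribution of attendance approaches the correlated equilibria of that game. His Theorem 3 asserts that these are all Nash equilibria.

I ask how far that explanation can be taken. One reason to ask appears in Zambrano's own data. In a Nash equilibrium the agents decide independently, so the standard deviation of attendance is at most 5. The standard deviation in his simulation is 12.8.

A second reason is that Arthur's agents take their predictors from a common pool. Agents who trust the same predictor move together, and the effect of these crowds on the distribution of attendance can be computed.

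A third reason is methodological. It is tempting to treat randomly chosen predictors as if they were drawn afresh every week. But there are finitely many histories, so in the long run the agents consult only forecasts that they have consulted before. Those forecasts have already shaped both the scores and the path of attendance. The shortcut therefore needs a proof.

Theorem 1 supplies one for the long-memory random pools defined in Section 2.2. It holds for any fixed discount factor and any fixed assignment of predictors to agents. It covers all initial conditions simultaneously, over an unlimited horizon.

The remaining results use this theorem to locate the limits of equilibrium analysis.

- For identically distributed forecasts, the limiting distribution is that of a correlated equilibrium exactly when three conditions hold. The agents form equal clubs, each with its own predictors; the club size divides the threshold; and the forecasts have one particular bias. It is that of a Nash equilibrium exactly when, in addition, each club has one member (Theorem 2).
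- With $N$ agents and $K$ random predictors, each of which falls on either side of the threshold with probability at least $\eta$, the variance is at least $\eta(1-\eta)N^2/K$. This bound is attained. Moreover, if a large population draws at random from a pool of fixed size, then with high probability convergence to correlated equilibrium fails for *every* choice of predictors (Theorem 3).
- If many agents each draw a fraction $p$ of a large pool with identically distributed forecasts, attendance per capita has the limiting law of $\sum_{j\ge1}p(1-p)^{j-1}B_j$, where the $B_j$ are independent tosses of a possibly biased coin (Theorem 4).

Section 2 describes the model and Section 3 the game. Section 4 contains the results, Section 5 discusses earlier work, and Section 6 concludes. The longer proofs are in the Appendix.

## 2. The El Farol Problem

### 2.1. The Model

There are $N$ agents and an integer threshold $L$, with $0<L<N$. Let $A=\{0,\dots,N\}$. A *history* $h\in A^d$ lists the last $d$ attendance figures. A *pool* consists of $K$ predictors $s^j:A^d\to[0,N]$. The *assignment* gives each agent a nonempty subset of the pool, and $H_j$ denotes the set of agents who hold predictor $j$.

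Week $t$ begins with a history $h_t$ and scores $U_t\in[0,N]^K$. The predictors are *ranked* by increasing score, with ties broken by index. Each agent follows the best-ranked predictor she holds and attends if its forecast is below $L$. If $y_t$ agents attend, the scores become

$$U^j_{t+1}=\lambda U^j_t+(1-\lambda)\,|s^j(h_t)-y_t|,\qquad 0<\lambda<1. \tag{1}$$

The history drops its oldest entry and appends $y_t$. Equation (1) is the rule that Zambrano reports from Arthur's code.

The *crowd size* $N_j$ is the number of agents following predictor $j$. It depends only on the ranking. With scores $u$ and forecasts $x$, attendance is

$$Y(u,x)=\sum_j N_j\,1_{\{x^j<L\}}. \tag{2}$$

### 2.2. Random Pools

Fix an integer $m\ge0$, and call the last $m$ entries of a history its *context*. For each predictor $j$ and context $c$, fix a probability density $f_j(\cdot\mid c)$ on $[0,N]$. I assume that $1/\beta\le f_j\le\beta$ for some finite $\beta$. None of these objects depends on $d$.

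Call a history *regular* if it is exactly periodic with some period at most $\sqrt d$. For $d\ge m$, a *random pool* is constructed as follows.

- At a regular history with least period $\ell$, every predictor forecasts the attendance of $\ell$ weeks ago.
- At the other histories, the numbers $s^j(h)$ are drawn independently, across both $j$ and $h$, from $f_j(\cdot\mid c)$, where $c$ is the context of $h$.

The draw is made once, and the model is deterministic thereafter. The first clause says that predictors recognize a perfect short cycle. It concerns an exponentially small fraction of histories.

Any family of rules with memory $m$, such as "the average of the last four weeks," can be approximated by concentrating each density near the corresponding forecast. Let $\eta>0$ be the least probability that any of the densities gives to either side of $L$.

The pool is *neutral* if all the densities equal one density $f$. I then write $q=\int_0^L f$. The leading example is $N=100$, $L=60$ and $f$ uniform, for which $q=0.6$.

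### 2.3. The Redrawn Model

In the *redrawn model*, new independent forecasts are drawn every week from the densities of the current context. The context and the scores then form a Markov chain that does not involve $d$.

**LEMMA 1:** *The redrawn model has a unique stationary distribution, under which every ranking has positive probability. Let $\mu_r$ be the stationary law of $r$ consecutive attendance figures. For every $r$ and $\delta>0$ there are $C<\infty$ and $\theta<1$ such that, from any initial state,*

$$\Pr\Big(\max_{w\in A^r}\big|\#_w(y_1\cdots y_n)-n\mu_r(w)\big|>\delta n\Big)\le C\theta^n ,$$

*where $\#_w$ counts occurrences of the block $w$.*

*Proof:* See the Appendix.

For a neutral pool, (2) shows that $\mu_1$ is the law of

$$Y=\sum_j N_jB_j. \tag{3}$$

Here the $B_j$ are independent Bernoulli($q$) variables, independent of the stationary crowd sizes. Thus $\mathrm EY=Nq$ and $\operatorname{Var}Y=q(1-q)\,\mathrm E\sum_jN_j^2$.

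## 3. The Prediction Game

In Zambrano's game each player $i$ chooses $a_i\in A$ and receives $-|a_i-Y_{-i}|$, where $Y_{-i}$ counts the other players who choose a number below $L$. Attendance is $Y=\#\{i:a_i<L\}$.

Call a distribution on $A$ a *Nash law* or a *correlated law* if it is the distribution of $Y$ in an equilibrium of the corresponding kind. Both sets are compact. Distances between laws are in total variation.

**LEMMA 2:** *A Nash law with mean $Nq$ has variance at most $Nq(1-q)$. Every correlated law satisfies*

$$\mathrm E\big[Y(2\cdot1_{\{Y\le L\}}-1)\big]\ge0,\qquad \mathrm E\big[(N-Y)(2\cdot1_{\{Y\ge L\}}-1)\big]\ge0, \tag{4}$$

*and consequently*

$$\mathrm E|Y-L|\le \tfrac N2\Pr(Y=L). \tag{5}$$

*Proof:* Independent decisions with probabilities $q_i$ give variance $\sum_i q_i(1-q_i)$, so the first claim follows from concavity.

In a correlated equilibrium, each action recommended to $i$ is a conditional median of $Y_{-i}$. Given that $i$ attends, the event $Y_{-i}<L$ therefore has probability at least one half, and this event is then $Y\le L$. Given that she stays home, the same is true of $Y\ge L$. Multiplying by the probabilities of these decisions and summing over $i$ gives (4).

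Adding the two inequalities with weights $(N-L)/N$ and $L/N$ gives
$$\mathrm E|Y-L|\le \frac{2L(N-L)}{N}\Pr(Y=L),$$
which implies (5). ∎

## 4. When Learning Misses Equilibrium

**THEOREM 1:** *Fix $N$, $L$, $K$, $\lambda$, the assignment, and the densities of Section 2.2. For every $r\ge1$ and $\varepsilon>0$ there are $C,\gamma>0$ such that a random pool with memory $d$ has the following property with probability at least $1-Ce^{-\gamma\sqrt d}$. For every initial history, every initial score vector, and every $T\ge Cd$, the deterministic run satisfies*

$$\max_{w\in A^r}\Big|\frac1T\,\#_w(y_1\cdots y_T)-\mu_r(w)\Big|\le\varepsilon .$$

*Proof:* See the Appendix.

The proof shows that a union bound over the continuum of initial scores costs only a constant factor. It follows that all long paths without repeated histories have the right statistics, and so do all simple cycles. The remaining danger is a run that keeps switching between cycles, and a combinatorial argument rules this out.

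By Theorem 1, if $\mu_1$ lies outside a closed set of laws, then for most long-memory pools every run eventually stays a fixed distance from that set. The question of convergence to equilibrium thus becomes a question about $\mu_1$.

Say that the agents form *clubs of size $b$* if the nonempty sets $H_j$ all have $b$ members and any two are equal or disjoint. Members of a club then hold the same predictors, and different clubs have none in common.

**THEOREM 2:** *For a neutral pool, $\mu_1$ is a correlated law if and only if the agents form clubs of some size $b$ dividing $L$, and*

$$\Pr\big(\mathrm{Bin}(N/b-1,\,q)<L/b\big)=\tfrac12. \tag{6}$$

*It is a Nash law if and only if these conditions hold with $b=1$.*

*Proof:* In (3), put $R_j=Y-N_jB_j$ and define

$$\alpha=\mathrm E\sum_j\frac{N_j}N1_{\{R_j\le L-N_j\}},\quad 
\alpha'=\mathrm E\sum_j\frac{N_j}N1_{\{R_j\ge L\}},\quad 
\Delta=\mathrm E\sum_j\frac{N_j}N1_{\{L-N_j<R_j<L\}}.$$

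These numbers sum to one. Since $B_j$ is independent of $(N_j,R_j)$, the two expectations in (4) equal $Nq(2\alpha-1)$ and $N(1-q)(2\alpha'-1)$. If $\mu_1$ is a correlated law, it follows that $\alpha=\alpha'=1/2$ and $\Delta=0$.

Every ranking and every value of $(B_1,\dots,B_K)$ has positive probability. So $\Delta=0$ implies the following.

$(*)$ Under any ranking and for any $j$, no collection of crowds other than $j$ has total size strictly between $L-N_j$ and $L$.

Fix a ranking and add its nonempty crowds one at a time. By $(*)$ the total cannot jump over $L$, so some collection $I$ has total size exactly $L$. Take $i\in I$ and a nonempty crowd $j\notin I$. Both exist because $0<L<N$.

Applying $(*)$ to $j$ and $I\setminus\{i\}$ gives $N_i\ge N_j$. Applying it to $i$ and $(I\setminus\{i\})\cup\{j\}$ gives $N_j\ge N_i$. Hence, under each ranking, the nonempty crowds have a common size that divides $L$.

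Now choose $H_j$ of maximal size $b$. Ranking $j$ first shows that $b$ divides $L$, so $b<N$. If $H_i\not\subseteq H_j$, ranking $i$ second shows that $|H_i\setminus H_j|=b$. Thus $H_i$ has size $b$ and is disjoint from $H_j$.

At least one such $H_i$ exists. Repeating the argument with $H_i$ in place of $H_j$ shows that every nonempty holder set inside $H_j$ also has size $b$. The agents therefore form clubs of size $b$, and $\alpha=1/2$ becomes (6).

Conversely, suppose that the conditions hold. Then $\mu_1$ is the law of $b\cdot\mathrm{Bin}(N/b,q)$. Let a mediator recommend $L-1$ to a whole club with probability $q$, and $L$ otherwise, independently across clubs. Let $X\sim\mathrm{Bin}(N/b-1,q)$. A player told $L-1$ faces $Y_{-i}=bX+b-1$, and a player told $L$ faces $Y_{-i}=bX$. By (6), the recommendation is a median in both cases. This is a correlated equilibrium with law $\mu_1$.

For $b=1$ it is a Nash equilibrium. For $b>1$ the variance is $bNq(1-q)$, which Lemma 2 excludes for a Nash law. ∎

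Theorems 1 and 2 refute Zambrano's Theorem 2 at $N=100$ and $L=60$, for every $\lambda$ and every assignment that is not a division into clubs. The equilibrium just constructed, with $b=20$, refutes his Theorem 3.

The next result does not require neutrality. By *uniform assignment* I mean that each agent independently draws a uniformly random set of $k$ of the $K$ predictors.

**THEOREM 3:** *(a) For any densities as in Section 2.2 and any assignment, $\mu_1$ has variance at least $\eta(1-\eta)N^2/K$. Equality holds for a neutral pool and $K$ clubs with one predictor each. In particular, $\mu_1$ can be a Nash law only if $K\ge4\eta(1-\eta)N$.*

*(b) Fix $K$ and $k$. With probability $1-O(N^{-1/2})$, a uniform assignment has both of the following properties. For every pool of $K$ predictors, random or not, every empirical distribution of attendance is at distance at least $2/(3N)$ from the correlated laws. For any densities as in Section 2.2, $\mu_1$ is at distance at least $\eta k/(3K)$ from them.*

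*Proof:* (a) Given the context and the scores, the indicators in (2) are independent and each has variance at least $\eta(1-\eta)$. Also $\sum_jN_j^2\ge N^2/K$. The case of equality follows from (3), and a Nash law has variance at most $N/4$.

(b) Attendance is determined by the ranking and by the set of forecasts below $L$. For each of these $K!\,2^K$ possibilities, attendance under a uniform assignment is $\mathrm{Bin}(N,\pi)$, where $\pi$ does not depend on $N$. It equals $L$ with probability $O(N^{-1/2})$ if $0<\pi<1$, and never otherwise. So with probability $1-O(N^{-1/2})$, attendance $L$ is impossible and every $|H_j|$ is at least $Nk/(2K)$.

Consider $g(y)=\frac121_{\{y=L\}}-|y-L|/N$. Its range has length at most $3/2$, and by (5) its mean under a correlated law is nonnegative. A law with no mass at $L$ is therefore at distance at least $2\,\mathrm E|Y-L|/(3N)$ from the correlated laws. This proves the first property.

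For the second, condition on everything except the current forecast of the top-ranked predictor $j$. Attendance then takes two values $|H_j|$ apart, each with probability at least $\eta$. Hence $\mathrm E|Y-L|\ge\eta Nk/(2K)$. ∎

The last result identifies the limiting law in a large population.

**THEOREM 4:** *Consider neutral pools with a fixed $q$, and uniform assignments. Let $N,K\to\infty$ with $\log K=o(N)$ and $k/K\to p\in(0,1)$. The threshold and the discount factor may vary arbitrarily. For every $r$, the law of $(y_1,\dots,y_r)/N$ under $\mu_r$ converges weakly, in probability over the assignment, to that of $r$ independent copies of*

$$Z=\sum_{j\ge1}p(1-p)^{j-1}B_j ,$$

*where the $B_j$ are independent Bernoulli($q$) variables.*

*Proof:* Fix an ordered list of $j$ distinct predictors. An agent holds the last one and none of the earlier ones with probability

$$\binom{K-j}{k-1}\Big/\binom Kk\;\longrightarrow\;p(1-p)^{j-1}.$$

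Let $N_{(j)}$ be the crowd size of the predictor ranked $j$th, and zero for $j>K$. There are at most $K^j$ lists. Hoeffding's inequality and $\log K=o(N)$ therefore show that, for each fixed $j$, $N_{(j)}/N\to p(1-p)^{j-1}$ in probability, uniformly over rankings. Both sequences sum to one, so

$$\max_{\text{rankings}}\ \sum_{j\ge1}\Big|\frac{N_{(j)}}N-p(1-p)^{j-1}\Big|\to0\quad\text{in probability.} \tag{7}$$

In the redrawn model, let $B_{t,j}$ indicate that the predictor ranked $j$th in week $t$ forecasts below $L$. The ranking depends only on the past, so these are independent Bernoulli($q$) variables across both $t$ and $j$. Add further independent ones for $j>K$. Then $y_t/N$ differs from $\sum_jp(1-p)^{j-1}B_{t,j}$ by at most the quantity in (7). ∎

### 4.1. Remarks

First, the law of $Z$ is a biased Bernoulli convolution, with mean $q$ and variance $q(1-q)p/(2-p)$. Fluctuations in attendance are thus of order $N$, whereas Nash equilibrium allows at most order $\sqrt N$. For $p>1/2$ the support of $Z$ is covered, for every $j$, by $2^j$ disjoint intervals of length $(1-p)^j$. It is a Cantor set of measure zero.

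Second, Casti (1996) conjectured that mean attendance converges to the threshold, and Zambrano replaced the mean by the median. In the leading neutral example the mean of $\mu_1$ is exactly 60, for every $\lambda$ and every assignment. The median need not be close to 60. If each predictor is held by at least 90 agents, attendance is at least 90 with probability $0.6$ and at most 10 otherwise.

Third, the gap in Zambrano's argument is that he evaluates regret against the agents' beliefs. The proposition of Hart and Mas-Colell (2000) that he invokes concerns regret against realized play. An agent who follows a shared predictor attends in the same weeks as the rest of her crowd, and her beliefs omit this correlation. The quantity $\Delta$ measures its effect.

Fourth, some provision for regular histories is necessary in Theorem 1. Without it, all forecasts at $(N,\dots,N)$ would be below $L$ with probability at least $\eta^K$. A run started there would fill the bar forever.

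Fifth, Theorem 1 lets $d$ grow with the other parameters fixed, and Theorem 4 takes its limit afterward. They do not describe Arthur's particular short-memory rules or the serial correlation that Zambrano measures. Nor do I require each agent to hold forecasts on both sides of $L$ every week. Zambrano mentions that feature of the simulation, but his proofs do not use it.

## 5. Related Literature

Besides Zambrano (2004), the closest work is Challet, Marsili, and Ottino (2004). They observe that uniformly random predictors should produce the right mean attendance without any learning. They then use statistical mechanics to study a variant with binary histories and a different scoring rule. The explanation of the mean in Section 4.1 is theirs. I add a proof for the absolute-error dynamics over an unlimited horizon, the whole limiting distribution, and the exact comparison with equilibrium.

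The idea that agents sharing a highly ranked strategy form crowds that inflate the variance is due to Johnson, Hart, and Hui (1998), who develop it as an approximation for the minority game. Cohen and Restrepo (2023) study error-minimizing agents and find that attendance can settle away from the threshold. Mitsche, Saad, and Saia (2013) study correlated equilibria of an El Farol attendance game with different payoffs.

Replacing a fixed random rule by one redrawn at every step is the annealed approximation of Derrida and Pomeau (1986). Cavagna (1999) proposed a related simplification of the minority game, in which histories are drawn at random. Challet, Marsili, and Ottino find that this simplification can fail in the El Farol setting. Theorem 1 gives conditions under which redrawing the forecasts is asymptotically exact.

Shalizi and Albers (2002) rule out deterministic chaos in the canonical discrete adaptive game. Theorem 1 concerns blocks of fixed length as memory grows and makes no claim of chaos.

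Two ideas in the Appendix have precedents. That contracting cells seldom meet a discontinuity underlies work on generic piecewise contractions, such as Gaivão and Pires (2024). Excluding two nearby cycles is analogous to the tangle-free property of random graphs used by Bordenave (2020). Bernoulli convolutions are classical; see Erdős (1939).

## 6. Conclusions

For the random long-memory pools studied here, Arthur's deterministic agents reproduce the statistics of a stochastic process from every starting point. This supports Zambrano's aim of explaining the apparent randomness of attendance analytically. With neutral predictors, however, that process has the attendance distribution of a Nash equilibrium only if predictors are private and their bias is already the equilibrium probability of attending. When predictors are shared, the distribution is set by the sizes of the crowds that follow them. Determining the long-run distribution for a given pool of short-memory rules remains open.

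## Appendix

Throughout, $C<\infty$ and $\theta<1$ denote constants that may increase from line to line. They do not depend on $d$, on the lengths of words, or on initial conditions.

*Proof of Lemma 1:* When all forecasts are below $L$, attendance is $N$ whatever the scores. Put $\bar u=N-L/2$ and $\zeta=(1-\lambda)L/8$, and choose $M\ge m$ with $\lambda^MN\le\zeta$.

With probability at least $(2\zeta/\beta)^{KM}$, all forecasts lie within $\zeta$ of $L/2$ for $M$ weeks. Every score is then within $2\zeta$ of $\bar u$, and the context is $(N,\dots,N)$.

Let the next week's forecasts range over $(0,L)^K$. Each new score then ranges over an interval of half-length $4\zeta$ whose center is within $2\zeta$ of $\bar u$, and the joint density is bounded below. Hence there is $\rho>0$ such that, from any state, the law after $M+1$ weeks is at least $\rho\nu$. Here $\nu$ is uniform on $\{(N,\dots,N)\}\times(\bar u-2\zeta,\bar u+2\zeta)^K$.

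Doeblin's theorem (Meyn and Tweedie 1993, Chapter 16) says that a chain with this property has a unique stationary law. It also says that the distance to that law after $t$ weeks is at most $(1-\rho)^{\lfloor t/(M+1)\rfloor}$, from any state. The stationary law is itself at least $\rho\nu$, so every ranking has positive probability.

Let $X=\#_w(y_1\cdots y_n)$. The geometric bound gives $|\mathrm EX-n\mu_r(w)|\le C$. Now reveal the forecasts one week at a time. Week $t$ affects at most $r$ occurrences that start no later than $t$. It changes the conditional probability of an occurrence starting at $s>t$ by at most $C\theta^{s-t}$.

The successive conditional expectations of $X$ therefore form a martingale with increments bounded by a constant $C$. The inequality of Azuma (1967) gives $\Pr(|X-\mathrm EX|\ge z)\le2e^{-z^2/(2C^2n)}$. Summing over $w$ completes the proof. ∎

Fix $r$ and $\delta$. Call a word $v\in A^n$ *typical* if $|\#_w(v)-n\mu_r(w)|\le\delta n$ for all $w\in A^r$. I need a version of Lemma 1 in which the initial scores may be chosen after the forecasts are known.

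Fix a context $c$. Attach to each finite word $v$ an independent forecast vector $x(v)$, drawn from the densities for the last $m$ letters of $cv$. Define $Q(\emptyset)=[0,N]^K$ and, for $y\in A$,

$$Q(vy)=\big\{\lambda u+(1-\lambda)|x(v)-y|\;:\;u\in Q(v),\ Y(u,x(v))=y\big\},$$

with absolute values taken coordinatewise. Call $v$ *alive* if $Q(v)$ is nonempty, that is, if some initial scores produce $v$. Let $\varphi_c(v)$ be the probability that $v$ is alive. Put $\varphi(v)=\sum_c\varphi_c(v)$, and $\varphi(V)=\sum_{v\in V}\varphi(v)$ for a set of words $V$.

**LEMMA 3:** *For all $n$:*

*(a) $\varphi(A^n)\le C$.*

*(b) The set $V$ of atypical words of length $n$ has $\varphi(V)\le C\theta^n$.*

*(c) Suppose that, among the words in $V\subseteq A^n$, the letters in some fixed interval of $a$ positions are determined by the letters preceding that interval. Then $\varphi(V)\le C\theta^a$.*

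*Proof:* Fix $c$. If $v$ has length $t$, then $Q(v)$ has diameter at most $N\lambda^t$ in the maximum norm. Call $v$ *split* if $Q(v)$ contains vectors with different rankings. An alive word has at least one alive child $vy$, and it has exactly one unless it is split.

Condition on the forecasts attached to the proper prefixes of $v$. Suppose that $v$ is alive, and fix $u\in Q(v)$. Every point of $Q(vy)$ is within $N\lambda^{t+1}$ of
$$\tilde u=\lambda u+(1-\lambda)|x(v)-y|.$$
If $vy$ is split, then $|\tilde u^i-\tilde u^j|\le2N\lambda^{t+1}$ for some $i\ne j$. Given $x^j(v)$, this confines $x^i(v)$ to a set of measure at most $8N\lambda^{t+1}/(1-\lambda)$. The densities are bounded, so the conditional expected number of split children of $v$ is at most $C\lambda^t$.

Let $b_t$ and $\sigma_t$ be the expected numbers of alive and split words of length $t$. We have shown that

$$b_t\le b_{t+1}\le b_t+N\sigma_t,\qquad \sigma_{t+1}\le C\lambda^tb_t .$$

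Thus $b_{t+1}\le(1+C\lambda^t)b_t$, and $b_t$ is bounded. This proves (a). It also gives $b_n-b_t\le C\lambda^t$ for $n\ge t$.

For each alive $v$ of length $t$, choose a point of $Q(v)$ using only the forecasts at its proper prefixes. The sets are defined by finitely many linear inequalities, so the choice can be made measurably. Following that point down the tree gives a run of the redrawn model, and it selects one alive descendant of length $n$. The expected number of alive words of length $n$ that are not selected is $b_n-b_t$. Therefore, for any $W\subseteq A^{n-t}$,

$$\varphi(A^tW)\le C\sup\Pr(y_1\cdots y_{n-t}\in W)+C\lambda^t. \tag{8}$$

Here $A^tW$ is the set of words of length $n$ that end with a word of $W$, and the supremum is over initial states of the redrawn model.

For (b), we may assume $\delta<1$. Take $t=\lfloor\delta n/2\rfloor$. Deleting the first $t$ letters changes each discrepancy $\#_w(v)-|v|\mu_r(w)$ by at most $t$. The rest of an atypical word is thus atypical at level $\delta/2$, and (b) follows from (8) and Lemma 1.

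For (c), note that in the redrawn model each of the attendances $0$ and $N$ always has conditional probability at least $\eta^K$. A specified word of length $n'$ therefore has probability at most $(1-\eta^K)^{n'}$. Using (8) with $n=a$ and $t=\lfloor a/2\rfloor$ gives $\varphi(v)\le C\theta^a$ for every word $v$ of length $a$.

Next, $\varphi(vv')\le\varphi(v)\varphi(v')$. Indeed, if $vv'$ is alive then each part can be produced from some initial scores, and the two parts use independent forecasts. Split each word of $V$ into the part before the interval, the interval, and the part after it. Summing over the first and last parts with (a) proves (c). ∎

*Proof of Theorem 1:* We may assume that $\varepsilon<1$ and that $d$ is large. Put $\delta=\varepsilon/7$. Let $n=C_1d$, where the positive integer $C_1$ is chosen so that $(N+1)^d\theta^n\le e^{-d}$, with $\theta$ from Lemma 3(b). Put $D=n\lceil1/\delta\rceil$.

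A *path* of length $\ell$ consists of a history $h_0$ and a word $v\in A^\ell$. Appending the letters of $v$ in turn gives histories $h_1,\dots,h_\ell$. The path is *simple* if $h_0,\dots,h_{\ell-1}$ are distinct and none of them is regular. It is *playable* if some initial scores make the deterministic model follow it.

Whether a simple path is playable depends only on the independent forecasts at $h_0,\dots,h_{\ell-1}$. The probability is $\varphi_c(v)\le\varphi(v)$, where $c$ is the context of $h_0$.

A *loop* is a simple path of positive length with $h_\ell=h_0$. Its word determines it, since $h_0$ consists of the last $d$ letters of $\cdots vvv$. Its length exceeds $\sqrt d$, since otherwise $h_0$ would be regular.

*Step 1: Simple paths and loops are typical.* By Lemma 3(b), the probability that some playable simple path of length $n$ has an atypical word is at most $(N+1)^dC\theta^n\le Ce^{-d}$.

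For loops there is no sum over initial histories. The probability that some playable loop has an atypical word is at most $\sum_{\ell>\sqrt d}C\theta^\ell\le C\theta^{\sqrt d}$.

*Step 2: A run that leaves a cycle does not soon meet another.* Define two kinds of *departure*.

(i) A week that begins at a regular history.

(ii) A week that begins on a playable loop of length at most $n$ and produces an attendance different from the loop's next letter.

In case (i), too, attendance breaks the cycle. All predictors announce its continuation, so everyone attends if that figure is below $L$, and nobody attends otherwise.

I claim that, except with probability exponentially small in $d$, the $D$ histories following any departure in any run are distinct and not regular.

Index the departure week by $0$, and let $\ell$ be the least period in case (i) or the loop length in case (ii). Let $(\tilde z_i)_{i\in\mathbb Z}$ be the $\ell$-periodic sequence being left. Put $z_i=\tilde z_i$ for $i<0$, and let $z_0,z_1,\dots$ be the actual attendances. Thus $z_0\ne\tilde z_0$. Write $g_i=z_{i-d+1}\cdots z_i$. In case (ii), the histories on the loop are $g_{-\ell},\dots,g_{-1}$.

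Let $\tau\ge0$ be the first index at which $g_\tau$ is regular, equals one of $g_0,\dots,g_{\tau-1}$, or, in case (ii), lies on the loop. It suffices to exclude $\tau\le D$.

The path from $g_0$ with word $v'=z_1\cdots z_\tau$ is simple and playable, and it uses no forecast used by the loop. A specified configuration therefore has probability at most $\varphi(v')$ in case (i). In case (ii) it has probability at most $\varphi(v)\varphi(v')$, where $v$ is the word of the loop.

There are at most $2(N+1)^{\sqrt d}$ regular histories. By Lemma 3(a), the sum of $\varphi(v)$ over loops of length at most $n$, departure positions, and letters $z_0$ is at most $Cn^2$.

Put $a=\lfloor d/3\rfloor$, so that $2a\le d-\sqrt d$. If $\tau\le D$, each alternative in the definition of $\tau$ yields a lag $e$ with $1\le e\le D+n$ and

$$z_i=z_{i-e}\qquad\text{for }\tau-2a<i\le\tau. \tag{9}$$

There are $O(d^2)$ choices of $(\tau,e)$.

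Suppose first that $\tau\ge a$. Given the departure and $(\tau,e)$, equation (9) determines the last $a$ letters of $v'$ from its earlier letters. By Lemma 3(c), these configurations have total probability at most $Cd^4(N+1)^{\sqrt d}\theta^a$.

Suppose next that $\tau<a$. Then (9) gives

$$\tilde z_i=\tilde z_{i-e}\quad\text{for }-a\le i\le-1,\qquad\text{while}\qquad \tilde z_0\ne z_0=\tilde z_{-e}.$$

The last relation shows that $\ell$ does not divide $e$. By periodicity it also gives $\tilde z_{-\ell}\ne\tilde z_{-\ell-e}$, so $\ell>a$. This excludes case (i), because $a\ge\sqrt d$.

In case (ii), the word $v$, read cyclically, contains the same block of length $a$ at two different positions. Each copy crosses the end of $v$ at most once, since $a<\ell$. Cutting the block at these crossings leaves at most three pieces. Hence some block of length $\lceil a/3\rceil$ occurs at two different positions in $v$ itself.

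Given those two positions, the later copy is determined by the letters before it, even if the copies overlap. By Lemma 3(c), such words $v$ of length $\ell$ have total $\varphi$-weight at most $C\ell^2\theta^{a/3}$. Summing over $v'$ with Lemma 3(a), and over the polynomially many remaining choices, gives probability at most $d^{O(1)}\theta^{a/3}$. This proves the claim.

*Step 3: Decomposing a run.* Take a pool outside the exceptional events of Steps 1 and 2, whose total probability is at most $Ce^{-\gamma\sqrt d}$. Take any run, and cut it into consecutive pieces as follows.

Starting at week $t$, let $i$ be the least index such that $h_{t+i}$ is regular or repeats one of $h_t,\dots,h_{t+i-1}$.

- If $i\ge n$, cut off a *plain piece* of $n$ weeks. It is typical by Step 1.
- If $i<n$ and $h_{t+i}$ is regular, discard weeks $t$ through $t+i$. The last of these is a departure.
- Otherwise the run has completed a playable loop of length less than $n$. Discard the weeks before the loop. Cut off complete laps for as long as the run follows the loop; each lap is typical by Step 1. If the run leaves the loop, discard the unfinished lap, including the departure week.

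Then repeat from the next week. Call each instance of the last two cases an *interruption*.

An interruption discards at most $2n$ weeks. If it ends, it ends with a departure, so by Step 2 the next $D$ weeks consist of plain pieces. At most $T/D+1$ interruptions therefore begin in the first $T$ weeks.

Discard also the piece, if any, that is unfinished at week $T$. The number of discarded weeks is then at most
$$2n(T/D+1)+n\le2\delta T+3n.$$

Every retained piece is typical and has length greater than $\sqrt d$. At most $r$ occurrences of a block start in a given piece and end beyond it. Hence, for every $w\in A^r$,

$$\big|\#_w(y_1\cdots y_T)-T\mu_r(w)\big|\le\delta T+\frac{rT}{\sqrt d}+2\delta T+3n .$$

For $T\ge n/\delta$ and $\sqrt d\ge r/\delta$, the right side is at most $7\delta T=\varepsilon T$. ∎

## References

ARTHUR, W. B. (1994) Inductive reasoning and bounded rationality, *American Economic Review* **84**(2), 406–411.

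AZUMA, K. (1967) Weighted sums of certain dependent random variables, *Tôhoku Mathematical Journal* **19**, 357–367.

BORDENAVE, C. (2020) A new proof of Friedman's second eigenvalue theorem and its extension to random lifts, *Annales Scientifiques de l'École Normale Supérieure* **53**, 1393–1439.

CASTI, J. (1996) Seeing the light at El Farol, *Complexity* **1**, 7–10.

CAVAGNA, A. (1999) Irrelevance of memory in the minority game, *Physical Review E* **59**, R3783.

CHALLET, D., M. MARSILI, and G. OTTINO (2004) Shedding light on El Farol, *Physica A* **332**, 469–482.

COHEN, R., and J. RESTREPO (2023) The impact of meta-strategy on attendance dynamics in the El Farol bar problem, arXiv:2306.07885.

DERRIDA, B., and Y. POMEAU (1986) Random networks of automata: A simple annealed approximation, *Europhysics Letters* **1**, 45–49.

ERDŐS, P. (1939) On a family of symmetric Bernoulli convolutions, *American Journal of Mathematics* **61**, 974–976.

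GAIVÃO, J. P., and B. PIRES (2024) Multi-dimensional piecewise contractions are asymptotically periodic, arXiv:2405.08444.

HART, S., and A. MAS-COLELL (2000) A simple adaptive procedure leading to correlated equilibrium, *Econometrica* **68**, 1127–1150.

JOHNSON, N. F., M. HART, and P. M. HUI (1998) Crowd effects and volatility in a competitive market, arXiv:cond-mat/9811227.

MEYN, S., and R. TWEEDIE (1993) *Markov Chains and Stochastic Stability*. London: Springer.

MITSCHE, D., G. SAAD, and J. SAIA (2013) The power of mediation in an extended El Farol game, arXiv:1307.7122.

SHALIZI, C., and D. ALBERS (2002) Symbolic dynamics for discrete adaptive games, arXiv:cond-mat/0207407.

ZAMBRANO, E. (2004) The interplay between analytics and computation in the study of congestion externalities: The case of the El Farol problem, *Journal of Public Economic Theory* **6**(2), 375–395.
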